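\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}

\title{Optimal affine invariant tests for normality against\\ smooth local alternatives in growing dimension}
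\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest power that an affine invariant test for multivariate normality can have against smooth local alternatives when the dimension $d$ tends to infinity and $d/n\to y\in[0,1]$. The alternatives may be skew and may have dependent coordinates. We assume that, after standardization, the Hessian of the log-density differs from the Gaussian one by $O(d^{1/4}n^{-1/2})$, and that the law of the norm is $n^{-1/2}$-close to its null law in the sense of Fisher information. The likelihood ratio of the maximal invariant is then asymptotically log-normal. It depends only on the Mahalanobis distances, on Mardia's skewness, and on radially weighted versions of the skewness of M\'ori, Rohatgi and Sz\'ekely. Estimation of the covariance matrix damps each contribution by an explicit power of $1-y$. If the Hessian is perturbed by only $O(n^{-1/2})$, the Mahalanobis distances are asymptotically sufficient. Against those of our alternatives that have independent symmetric components and positive excess kurtosis, the harmonic oscillator test of D\"orr, Ebner and Henze is asymptotically most powerful among all affine invariant tests, provided that $y<1$ and that its tuning parameter $a$ satisfies $(1+a)\log n=o(d)$.
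\end{abstract}

\section{Introduction}\label{sec:intro}

Tests for multivariate normality are usually required to be affine invariant, and many such tests are available. They employ measures of skewness and kurtosis \cite{Mardia,MRS}, Mahalanobis distances \cite{Koziol}, spherical harmonics \cite{MQ} or weighted $L^2$-distances \cite{HW,DEH}; see \cite{H02,EH} for surveys. The choice among them rests mainly on simulation. The most powerful invariant test against a given alternative is known as an integral over the affine group, and explicit optimality results concern locally best tests in fixed dimension, see \cite{SM,TMK}. For growing dimension, \cite{CX,BL} construct valid tests which are not affine invariant, and \cite{BL} proves consistency against several classes of alternatives. We are not aware of a published determination of the best invariant power in that setting.

Let $X,X_1,\ldots,X_n$ be i.i.d.\ random vectors in $\R^d$ with a Lebesgue density, where $n\ge d+1$. The hypothesis $H_0$ states that $X$ has some nondegenerate normal distribution. With the sample mean $\overline X_n$ and the sample covariance matrix $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$, put
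\[
Y_j=S_n^{-1/2}(X_j-\overline X_n),\qquad H=\big(n^{-1}Y_i^\top Y_j\big)_{i,j\le n}.
\]
The matrix $H$ is an orthogonal projection of rank $d$, and a test is affine invariant if and only if it is a function of $H$, see \cite{H02}. The norms $\|Y_j\|$ are the Mahalanobis distances. Mardia's kurtosis, Mardia's skewness and the skewness of M\'ori, Rohatgi and Sz\'ekely are
\[
b_{2}=\frac1n\sum_j\|Y_j\|^4,\qquad b_{1}=\frac1{n^2}\sum_{i,j}(Y_i^\top Y_j)^3,\qquad
\widetilde b_{1}=\frac1{n^2}\sum_{i,j}\|Y_i\|^2\|Y_j\|^2\,Y_i^\top Y_j .
\]

Starting from the harmonic oscillator, D\"orr, Ebner and Henze \cite{DEH} proposed to reject $H_0$ for large values of
\[
T_{n,a}=n\int_{\R^d}|\Delta\psi_n(t)-\Delta\psi(t)|^2e^{-a\|t\|^2}\,{\rm d}t,\qquad a>0,
\]
where $\psi_n$ is the empirical characteristic function of $Y_1,\ldots,Y_n$ and $\psi(t)=\exp(-\|t\|^2/2)$. After rescaling, $T_{n,a}$ tends to $b_2$ as $a\to0$ and to $\widetilde b_1$ as $a\to\infty$. The analogous limit for the BHEP statistic is $2b_1+3\widetilde b_1$, see \cite{H97}. It is shown in \cite{DEH} that $T_{n,a}$ detects alternatives at distance $n^{-1/2}$ in each fixed dimension. In the simulations reported there, it beats its competitors for most multivariate alternatives, and the choice of $a$ matters little. This raises two questions. Which departures from normality remain visible to invariant tests as the dimension grows? And can any invariant test improve on $T_{n,a}$?

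We answer both questions for the smooth local alternatives described by conditions (A1)--(A3) of Section \ref{sec:local}. Throughout the paper,
\begin{equation}\label{regime}
d=d_n\to\infty,\qquad n\ge d+1,\qquad d/n\to y\in[0,1].
\end{equation}
The main result, Theorem \ref{thm:main}, is an expansion of the likelihood ratio of $H$, which yields the exact asymptotic power envelope. It requires neither independence of the coordinates nor any symmetry, and the distribution of the sample itself need not be contiguous to a normal one. If the coordinates are independent, only $b_2$ and $2b_1+3\widetilde b_1$ survive in the expansion. Statistics that arose as boundary cases of weighted $L^2$-tests thus carry all the invariant information.

Power envelopes of invariant tests in high dimension have been obtained for other hypotheses, see \cite{OMH,HPT} for covariance matrices and \cite{CPV} for uniformity on spheres. Our proof borrows several ideas. The identification of a likelihood ratio through its second moment is the principle of small subgraph conditioning \cite{Janson}. The use of Hessians to sharpen concentration of measure follows \cite{BCG}, hypercontractive bounds for spherical harmonics are used as in \cite{KR}, and the normal approximation of eigenfunctions follows \cite{Meckes}. Invariant polynomials indexed by graphs are treated by the Weingarten calculus \cite{CS}, as in \cite{KMW}.

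Section \ref{sec:graph} introduces the statistics that enter the expansion, and Section \ref{sec:clt} proves a conditional central limit theorem for them. Section \ref{sec:local} contains the main theorem. It is applied to independent components in Section \ref{sec:ic} and to $T_{n,a}$ in Section \ref{sec:ho}. The longer proofs are collected in Appendix \ref{app}.

We write $\gamma={\rm N}_d(0,{\rm I}_d)$, $\varphi$ for its density, and $\PP_0,\E_0$ for probability and expectation when $X\sim\gamma$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_{\rm sp}$ is the spectral norm. Finally, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $N=n-1$.

\section{Skewness, kurtosis and graph statistics}\label{sec:graph}

Let $\mathcal G$ be the following family of multigraphs. The graph $\sR_k$, $k\ge2$, has one vertex with $k$ loops. The graph $\sD_{k,l}$, $1\le k\le l$, has two vertices which carry $k$ and $l$ loops and are joined by one edge. The graph $\sS$ has two vertices joined by three edges. For $\g\in\mathcal G$, let $\nu=\nu(\g)$ be the number of vertices, $p=p(\g)$ the number of edges, and $\aut(\g)$ the number of automorphisms, regarded as permutations of the $2p$ half-edges. Let $x^\g$ be the product of $x_b^\top x_c$ over all edges $\{b,c\}$:
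\[
\begin{array}{c|c|c|c}
\g & x^\g & p & \aut(\g)\\ \hline
\sR_k & \|x_1\|^{2k} & k & 2^kk!\\
\sD_{k,l} & \|x_1\|^{2k}\|x_2\|^{2l}\,x_1^\top x_2 & k+l+1 & 2^{k+l}k!\,l!\,(1+\mathbf 1\{k=l\})\\
\sS & (x_1^\top x_2)^3 & 3 & 12
\end{array}
\]
For a homogeneous polynomial $q$, let $\wick q=e^{-\Delta/2}q$ be the Hermite polynomial with leading part $q$. We put
\[
U_\g=\big(\aut(\g)\,n^\nu d^p\big)^{-1/2}\sum_{j_1,\ldots,j_\nu\ {\rm distinct}}\wick{x^\g}(X_{j_1},\ldots,X_{j_\nu}).
\]

The statistic $U_\g$ is only rotation invariant. To define an affine invariant counterpart, let $e_1,\ldots,e_n$ be the standard basis of $\R^n$, and let
\[
t_\g=n^{-\nu/2}\sum_{j_1,\ldots,j_\nu=1}^n\ \bigotimes_{{\rm edges}\ \{b,c\}}e_{j_b}\otimes e_{j_c}\ \in(\R^n)^{\otimes2p}.
\]
Let $E\subset\R^n$ be the $N$-dimensional space of vectors with coordinate sum zero, and let $\Pi$ be the orthogonal projection onto $E$. A tensor is {\em traceless} if the contraction of any two of its slots vanishes. Writing $t_\g^\circ$ for the orthogonal projection of $t_\g$ onto the traceless tensors in $E^{\otimes2p}$, we define
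\[
V_\g=N^p\big(\aut(\g)\,d^p\big)^{-1/2}\,\big\langle t_\g^\circ,H^{\otimes p}\big\rangle .
\]
Up to a factor and to terms of lower degree, $V_\g$ is the sum of $x^\g$ over the scaled residuals. In particular, $V_{\sD_{k,l}}$ is a radially weighted version of $\widetilde b_1$. For a statistic $T$, let $T^\perp$ be the residual of its linear regression on $1$ and $b_2$ under $H_0$.

\begin{prop}\label{prop:classical}
Each $V_{\sR_k}$ is a function of the Mahalanobis distances. Moreover,
\[
V_{\sR_2}=\frac{N^2\,(b_2-\E_0b_2)}{\sqrt8\,n^{3/2}d},\qquad
V_{\sS}=\frac{N^3\,b_1^\perp}{\sqrt{12}\,n^2d^{3/2}},\qquad
V_{\sD_{1,1}}=\frac{N^3\,\widetilde b_1^\perp}{\sqrt8\,n^2d^{3/2}} .
\]
\end{prop}

\begin{proof}
Let $\tr_{bc}$ be the contraction of the slots $b,c$ on $E^{\otimes 2p}$. The traceless tensors form the kernel of the symmetric operator $\sum_{b<c}\tr_{bc}^*\tr_{bc}$. Hence the projection onto them is a polynomial in this operator with constant term $1$. Since $H^2=H\Pi=H$ and $\tr H=d$, the projection of $H^{\otimes p}$ equals $H^{\otimes p}$ plus a linear combination, with nonrandom coefficients, of permuted tensor products of $H$ and $\Pi$ with at least one factor $\Pi$. For $\g=\sR_k$, these products contribute multiples of $\sum_jH_{jj}^m$ with $m<k$. For $\g=\sS$ and $\g=\sD_{1,1}$, the only nonconstant contributions are
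\[
\sum_{i,j}\Pi_{ij}H_{ij}^2=\frac{b_2-d}n,\qquad \sum_{i,j}H_{ii}\Pi_{ij}H_{jj}=\frac{b_2-d^2}n .
\]
The leading terms give the stated factors. Finally, $\E_0H^{\otimes m}$ is invariant under the orthogonal group of $E$, and so it is a linear combination of permutations of $\Pi^{\otimes m}$. By tracelessness, $\E_0V_\g=0$, and $\E_0V_\g V_{\g'}=0$ if $p(\g)\ne p(\g')$.
\end{proof}

\section{A basic conditional central limit theorem}\label{sec:clt}

In this section we work under $\PP_0$ and determine how much of $U_\g$ can be recovered from $H$. Let $\mathbf X$ be the $n\times d$ data matrix, $G=\Pi\mathbf X\mathbf X^\top\Pi$, and
\[
\widetilde U_\g=\big(\aut(\g)\,d^p\big)^{-1/2}\big\langle t_\g^\circ,G^{\otimes p}\big\rangle .
\]

\begin{lemma}\label{lem:traceless}
For each $\g\in\mathcal G$ we have $\|t_\g-t_\g^\circ\|\to0$ and $\E_0(U_\g-\widetilde U_\g)^2\to0$.
\end{lemma}

This lemma is proved in Appendix \ref{app}.

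\begin{theorem}\label{thm:clt}
Let $U=\sum c_\g U_\g$ and $V=\sum c_\g V_\g$ be finite linear combinations, and put $\omega^2=\sum c_\g^2$ and $\tau^2=\sum(1-y)^{p(\g)}c_\g^2$. Under $\PP_0$ and \eqref{regime},
\[
U\vertk{\rm N}(0,\omega^2),\qquad V\vertk{\rm N}(0,\tau^2),
\]
and the conditional law of $U-V$ given $H$ converges weakly to ${\rm N}(0,\omega^2-\tau^2)$ in probability.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:traceless} we may replace $U$ by $\widetilde U=\sum c_\g\widetilde U_\g$. The range of $G$ is that of $H$. Given $H$, the matrix of $G$ in an orthonormal basis of this range is a $d\times d$ Wishart matrix $W$ with $N$ degrees of freedom. An independent copy $W'$ defines $G'$ and $\widetilde U'$ in the same way. Let $A_0,A_1,A_2$ be the traceless parts of the operators $H/\sqrt d$, $G/(N\sqrt d)$, $G'/(N\sqrt d)$ on $E$. Then $V_\g,\widetilde U_\g,\widetilde U'_\g$ are the values of $\aut(\g)^{-1/2}N^p\langle t_\g^\circ,A^{\otimes p}\rangle$ at $A=A_0,A_1,A_2$.

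We have $\|W\|_{\rm sp}=O_\PP(N)$, and $\tr W/(Nd)$, $\tr W^2/(N^2d)$, $\tr (WW')/(N^2d)$ converge in probability to $1$, $1+y$, $1$. Therefore, in probability,
\begin{equation}\label{traces}
\|A_i\|_{\rm sp}\to0,\qquad \tr(A_iA_j)\to\varrho_{ij},
\end{equation}
where $\varrho_{11}=\varrho_{22}=1$ and all other $\varrho_{ij}$ equal $1-y$. The joint law of the $A_i$ does not change if they are conjugated by an independent Haar distributed orthogonal map $Q$ of $E$. By conditioning and passing to subsequences, it suffices to treat nonrandom $A_i$ that satisfy \eqref{traces} and are conjugated by $Q$.

Take graphs $\g_1,\ldots,\g_m$ with $k$ edges in total, and $i_1,\ldots,i_m\in\{0,1,2\}$. The Weingarten formula \cite{CS} gives
\[
\E\prod_{j=1}^mN^{p(\g_j)}\big\langle t_{\g_j}^\circ,(QA_{i_j}Q^\top)^{\otimes p(\g_j)}\big\rangle=\sum_{\pi,\pi'}N^k\,{\rm Wg}(\pi,\pi')\,t^\circ(\pi)A(\pi'),
\]
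where $N^k\,{\rm Wg}(\pi,\pi')\to\mathbf 1\{\pi=\pi'\}$. Here $\pi,\pi'$ run through the pairings of the $2k$ half-edges, and $t^\circ(\pi)$, $A(\pi')$ are the corresponding complete contractions of $\bigotimes_jt_{\g_j}^\circ$ and $\bigotimes_jA_{i_j}^{\otimes p(\g_j)}$.

The number $A(\pi')$ is a product of traces of products of the $A_i$. A trace with one factor is zero, and a trace with three or more factors tends to zero by \eqref{traces}. So $A(\pi')$ is bounded, and it tends to zero unless $\pi'$ maps each edge onto another edge.

The number $t^\circ(\pi)$ vanishes if $\pi$ pairs two half-edges of the same graph. Otherwise the contraction is bounded by the product of the norms of the tensors, by repeated use of the Cauchy--Schwarz inequality. Replacing each $t^\circ_{\g_j}$ by $t_{\g_j}$ then causes an error $o(1)$. The result is $n^{c-\nu/2}$, where $\nu$ is the total number of vertices and $c$ is the number of classes of vertices linked by $\pi$. Each class has at least two elements. So the limit is $1$ if $\pi$ maps each vertex onto another vertex, and it is $0$ otherwise.

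Since the graphs are connected, the surviving pairings match the graphs in pairs by isomorphisms. The limit is thus Wick's formula for centred Gaussian variables. By the method of moments, the triples $(V_\g,\widetilde U_\g,\widetilde U_\g')$ are asymptotically independent and Gaussian with covariance matrices $(\varrho_{ij}^{p(\g)})_{i,j}$. This proves the first two assertions. It also shows that $\widetilde U-V$ and $\widetilde U'-V$ are asymptotically independent with the law ${\rm N}(0,\omega^2-\tau^2)$. They are conditionally i.i.d.\ given $H$. Hence, for bounded continuous $f$, the variance of $\E_0[f(\widetilde U-V)\mid H]$ tends to zero, which proves the last assertion.
\end{proof}

\section{Local alternatives and the power envelope}\label{sec:local}

From now on, the law of $X$ depends on $n$. By affine invariance we may standardize it. We impose the following conditions.

\begin{itemize}
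\item[(A1)] We have $\E X=0$ and $\E XX^\top={\rm I}_d$, and $X$ has a density $e^{v}\varphi$ with $v\in C^2(\R^d)$, where
\[
\sup_x\|\nabla^2v(x)\|_{\rm sp}\le\varepsilon,\qquad n\varepsilon^2=O(\sqrt d).
\]
\item[(A2)] The quantity $J=d^{-1}\E\big[\big(\E[X^\top\nabla v(X)\mid\|X\|]\big)^2\big]$ satisfies $nJ=O(1)$.
\item[(A3)] The limit $\theta_\g=\lim\E U_\g$ exists for each $\g\in\mathcal G$.
\end{itemize}

The number $J$ is the Fisher information of the law of $\|X\|$ relative to its null law, with the weight $\|X\|^2/d$. Thus (A2) places the radial part of the alternative at the usual distance $n^{-1/2}$, while (A1) allows the Hessian to be perturbed by $d^{1/4}$ times as much. If $n\varepsilon^2=O(1)$, then (A2) follows from (A1), see \eqref{Jbound}. Under (A1) and (A2), each sequence $\E U_\g$ is bounded by Propositions \ref{prop:radial} and \ref{prop:second} below, so that (A3) holds along subsequences. In terms of the population measures $\beta_2=\E\|X\|^4$, $\beta_1=\|\E X^{\otimes3}\|^2$ and $\widetilde\beta_1=\|\E(\|X\|^2X)\|^2$, we have
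\begin{equation}\label{thetas}
\theta_{\sR_2}=\lim\frac{\sqrt n\,(\beta_2-d(d+2))}{\sqrt8\,d},\qquad
\theta_{\sS}=\lim\frac{n\beta_1}{\sqrt{12}\,d^{3/2}},\qquad
\theta_{\sD_{1,1}}=\lim\frac{n\widetilde\beta_1}{\sqrt8\,d^{3/2}} .
\end{equation}

Let $L_n$ be the density of the law of $H$ under the alternative with respect to its law under $H_0$.

\begin{theorem}\label{thm:main}
Assume \eqref{regime} and {\rm (A1)--(A3)}. Then $\sum_\g\theta_\g^2<\infty$. Putting
\[
\tau^2=\sum_{\g\in\mathcal G}(1-y)^{p(\g)}\,\theta_\g^2,
\]
we have the following.
\begin{enumerate}
\item[a)] There is a sequence $m_n\to\infty$ such that, under $H_0$,
\[
\log L_n=\sum_{p(\g)\le m_n}\theta_\g V_\g-\frac{\tau^2}2+o_\PP(1)\ \vertk\ {\rm N}\Big(-\frac{\tau^2}2,\tau^2\Big).
\]
\item[b)] Under the alternatives, the $V_\g$ are asymptotically independent and normal, with means $(1-y)^{p(\g)}\theta_\g$ and variances $(1-y)^{p(\g)}$.
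\item[c)] The limiting power of any sequence of affine invariant tests of asymptotic level $\alpha$ is at most $\Phi(\tau-z_\alpha)$. If $\tau>0$, the bound is attained by rejecting $H_0$ when the sum in a) exceeds $\tau z_\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function $\wick{x^\g}(\sqrt2\,t)\,e^{-\|t\|^2/2}$ is an eigenfunction of the harmonic oscillator $\mathcal H=-\Delta+\|t\|^2-\nu d$ on $\R^{\nu d}$, with eigenvalue $4p$. By b), the signal-to-noise ratio of $V_\g$ is $(1-y)^{p/2}\theta_\g$. For $y<1$, estimating the covariance matrix therefore acts on the signal as the operator $e^{-s\mathcal H}$ with $s=-\frac18\log(1-y)$.
\end{remark}

For the proof, let $\Gamma$ be Haar distributed on ${\rm SO}(d)$, write $\E_\Gamma$ for expectation over $\Gamma$, and put $g=e^v$ and $\overline g(x)=\E_\Gamma\, g(\Gamma x)$. If a common random rotation is applied to all observations, $H$ does not change, and the sample has the density $\Lambda=\Lambda_1\Lambda_2$ with respect to $\PP_0$, where
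\[
\Lambda_1=\prod_{j=1}^n\overline g(X_j),\qquad \Lambda_2=\E_\Gamma\prod_{j=1}^n\frac{g(\Gamma X_j)}{\overline g(X_j)} .
\]
Hence $L_n=\E_0[\Lambda\mid H]$. Let $\PP_1$ have the density $\Lambda_1$ with respect to $\PP_0$. For $i=1,2$, let $U_{i,m}$ and $\omega_{i,m}^2$ be the sums of $\theta_\g U_\g$ and of $\theta_\g^2$ over all $\g$ with $\nu(\g)=i$ and $p(\g)\le m$. Put $\omega_i^2=\lim_m\omega_{i,m}^2$. We write $A\approx B$ if $\lim_m\limsup_n\PP_0(|A-B|>\delta)=0$ for each $\delta>0$.

The next three propositions are proved in Appendix \ref{app}. They assume \eqref{regime}, (A1) and (A2). The second one is the crucial step: it shows that the graphs in $\mathcal G$ account for the entire second moment of $\Lambda_2$.

\begin{prop}\label{prop:radial}
If $\nu(\g)=1$, then $\E U_\g=O(1)$. Under {\rm (A3)}, $\omega_1<\infty$ and $\Lambda_1\approx\exp(U_{1,m}-\omega_{1,m}^2/2)$.
\end{prop}

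\begin{prop}\label{prop:second}
If $\nu(\g)=2$, then $\E U_\g=O(1)$. Under {\rm (A3)}, $\omega_2<\infty$ and $\int\Lambda_2^2\,{\rm d}\PP_1\to\exp(\omega_2^2)$.
\end{prop}

\begin{prop}\label{prop:shift}
Under {\rm (A3)}, the law of $U_{2,m}$ under the alternatives tends to ${\rm N}(\omega_{2,m}^2,\omega_{2,m}^2)$ for each $m$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:radial}, Theorem \ref{thm:clt} and Le Cam's first and third lemmas (see \cite[Chapter 6]{vdV}), $\PP_0$ and $\PP_1$ are mutually contiguous, and $U_{2,m}\vertk{\rm N}(0,\omega_{2,m}^2)$ under $\PP_1$. Let $(\Lambda_*,U_*)$ be a subsequential limit in law of $(\Lambda_2,U_{2,m})$ under $\PP_1$. By Proposition \ref{prop:second}, $\Lambda_2$ is uniformly integrable under $\PP_1$, and $\E\Lambda_*^2\le\exp(\omega_2^2)$. Since $U_{2,m}$ is rotation invariant, Proposition \ref{prop:shift} gives $\E[\Lambda_*\mid U_*]=\exp(U_*-\omega_{2,m}^2/2)$. Consequently,
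\[
\E\big(\Lambda_*-\exp(U_*-\omega_{2,m}^2/2)\big)^2\le\exp(\omega_2^2)-\exp(\omega_{2,m}^2),
\]
which tends to zero as $m\to\infty$. Together with contiguity, this yields
\[
\Lambda\approx\exp(U^{(m)}-s_m^2/2),\qquad U^{(m)}=U_{1,m}+U_{2,m},\quad s_m^2=\omega_{1,m}^2+\omega_{2,m}^2 .
\]
In particular, $\Lambda$ has a limit law with mean one under $\PP_0$, and so it is uniformly integrable.

Let $V^{(m)}$ and $\tau_m^2$ be the sums of $\theta_\g V_\g$ and of $(1-y)^{p(\g)}\theta_\g^2$ over $p(\g)\le m$. For each constant $K$, Theorem \ref{thm:clt} shows that
\[
\E_0[\Lambda\wedge K\mid H]\approx f_{m,K}(V^{(m)}),\qquad f_{m,K}(x)=\E\big[e^{x+\xi-s_m^2/2}\wedge K\big],
\]
where $\xi\sim{\rm N}(0,s_m^2-\tau_m^2)$. As $K\to\infty$, the left-hand side tends to $L_n$ in $L^1$, uniformly in $n$. Also $f_{m,K}(x)\to\exp(x-\tau_m^2/2)$, uniformly in $m$ and locally uniformly in $x$. Thus $L_n\approx\exp(V^{(m)}-\tau_m^2/2)$, and a diagonal argument gives a). Part b) follows from a), Theorem \ref{thm:clt} and Le Cam's third lemma. Part c) follows from a) and the Neyman--Pearson lemma.
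\end{proof}

At the classical rate $n^{-1/2}$, the angles between the scaled residuals add nothing to their lengths.

\begin{corollary}\label{cor:suff}
Let $d\to\infty$ and $n\ge d+1$, and fix $K>0$. For an affine invariant test $\phi_n$, let $\phi_n^*=\E_0[\phi_n\mid\|Y_1\|,\ldots,\|Y_n\|]$, which is a test of the same size. Then $\E\phi_n-\E\phi_n^*\to0$, uniformly in $\phi_n$ and in all laws that satisfy {\rm (A1)} with $\varepsilon=K/\sqrt n$.
\end{corollary}

\begin{proof}
Given a sequence of such laws, (A2) holds, and we may assume \eqref{regime} and (A3) by passing to subsequences. By \eqref{EUbound} below, $\theta_\g=0$ if $\nu(\g)=2$. By Theorem \ref{thm:main} a) and Proposition \ref{prop:classical}, $L_n$ is uniformly integrable and differs by $o_\PP(1)$ from a function of the Mahalanobis distances. Hence $\E_0\big|L_n-\E_0[L_n\mid\|Y_1\|,\ldots,\|Y_n\|]\big|\to0$. This quantity bounds $|\E\phi_n-\E\phi_n^*|$.
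\end{proof}

\section{Independent components}\label{sec:ic}

Suppose that $X$ has independent coordinates $\xi_1,\ldots,\xi_d$, not necessarily with the same law. Put $\kappa_{3,i}=\E\xi_i^3$ and $\overline\kappa_4=d^{-1}\sum_i(\E\xi_i^4-3)$.

\begin{theorem}\label{thm:ic}
Assume \eqref{regime} and {\rm (A1)}, and let $\sqrt n\,\overline\kappa_4\to\kappa\in\R$ and $nd^{-3/2}\sum_i\kappa_{3,i}^2\to\beta$. Then {\rm (A2)} and {\rm (A3)} hold, and $\theta_\g=0$ unless $\g\in\{\sR_2,\sS,\sD_{1,1}\}$. Under $H_0$,
\[
\log L_n=\frac{\kappa\sqrt n}{8d}\,(b_2-\E_0b_2)+\frac{\beta n}{24\,d^{3/2}}\,\big(2b_1+3\widetilde b_1\big)^\perp-\frac{\tau^2}2+o_\PP(1),
\]
where
\[
\tau^2=\frac{(1-y)^2\kappa^2}8+\frac{5(1-y)^3\beta^2}{24}.
\]
\end{theorem}

The proof is deferred to Appendix \ref{app}.

\begin{example}
Let $q_1$ be odd and $q_2$ be even. Suppose that both are smooth, have compact support, and are orthogonal to $1,x,x^2$ under ${\rm N}(0,1)$. Let each coordinate have the density $1+n^{-1/2}(d^{1/4}q_1+q_2)$ with respect to ${\rm N}(0,1)$. Then Theorem \ref{thm:ic} applies with $\kappa=\E[\xi^4q_2(\xi)]$ and $\beta=(\E[\xi^3q_1(\xi)])^2$, where $\xi\sim{\rm N}(0,1)$. If $\kappa=0$, $\beta>0$ and $y<1$, the optimal statistic is $(2b_1+3\widetilde b_1)^\perp$. The squared signal-to-noise ratios of $\widetilde b_1^\perp$ and $b_1^\perp$ are then $\frac35\tau^2$ and $\frac25\tau^2$.
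\end{example}

\section{The harmonic oscillator test}\label{sec:ho}

\begin{theorem}\label{thm:ho}
Assume \eqref{regime} with $y<1$, and {\rm (A1)--(A3)}. Let $a=a_n>0$ satisfy $(1+a)\log n=o(d)$. Then the power of the level-$\alpha$ test based on $T_{n,a}$ tends to
\[
\Phi\big((1-y)\,\theta_{\sR_2}-z_\alpha\big).
\]
The test is asymptotically most powerful among affine invariant tests if and only if $\theta_{\sR_2}\ge0$ and all other $\theta_\g$ vanish. In the setting of Theorem \ref{thm:ic} with $\kappa\ge0$, this is the case whenever the components are symmetric or $n\varepsilon^2=o(\sqrt d)$.
\end{theorem}

\begin{proof}
The closed form of $T_{n,a}$ in \cite[Section 1]{DEH} reads
\begin{align*}
\Big(\frac a\pi\Big)^{d/2}T_{n,a}={}&\frac1n\sum_{i,j}\|Y_i\|^2\|Y_j\|^2e^{-\|Y_i-Y_j\|^2/(4a)}
+n\Big(\frac a{a+1}\Big)^{d/2}\,\frac{a(a+1)d^2+d(d+2)/4}{(a+1)^2}\\
&-2\Big(\frac{2a}{2a+1}\Big)^{d/2}\sum_j\|Y_j\|^2\,\frac{\|Y_j\|^2+2da(2a+1)}{(2a+1)^2}\,e^{-\|Y_j\|^2/(4a+2)} .
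\end{align*}
The terms with $i=j$ add up to $b_2$. Under $H_0$ and for $i\neq j$, the variable $\|Y_i-Y_j\|^2/(2n)$ is the squared length of the projection of a unit vector of $E$ onto a uniform $d$-dimensional subspace. It is less than $d/(2N)$ with probability at most $e^{-cd}$, where $c>0$ is absolute, see \cite[Lemma 2.2]{DG}. Since $\log n=o(d)$, we have $\min_{i\ne j}\|Y_i-Y_j\|^2\ge d$ with probability tending to one. On this event, $\|Y_j\|^2\le n$ gives
\[
\big|(a/\pi)^{d/2}T_{n,a}-b_2\big|\le Cn^3e^{-d/(4a+2)}=o(n^{-1}).
\]
By Proposition \ref{prop:classical}, an increasing affine function of $T_{n,a}$ equals $V_{\sR_2}+o_\PP(1)$ under $H_0$. By Theorem \ref{thm:main} a), the laws of $H$ are contiguous, so the same holds under the alternatives. The assertions now follow from Theorems \ref{thm:clt}, \ref{thm:main} and \ref{thm:ic}, together with \eqref{EUbound}.
\end{proof}

The limit does not depend on $a$, which is in line with the simulations in \cite{DEH}. It is smaller than $\alpha$ if $\theta_{\sR_2}<0$. The test can also miss alternatives that other invariant tests detect.

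\begin{example}
Let $q$ be smooth with compact support, and orthogonal to $1,z,z^2$ but not to $z^3$ under ${\rm N}(0,1)$. Put $z=(\|x\|^2-d)/\sqrt{2d}$. By adding $o(1)$ multiples of two fixed bump functions to $q$, we obtain $q_n$ with $q_n(z)$ orthogonal to $1$ and $z$ under $\gamma$. The densities $\varphi(x)(1+q_n(z)/\sqrt n)$ have the form considered in \cite[Section 5]{DEH}. They satisfy (A1)--(A3) with $\theta_{\sR_2}=0\ne\theta_{\sR_3}$. Under the conditions of Theorem \ref{thm:ho}, the power of $T_{n,a}$ tends to $\alpha$, although the envelope exceeds $\alpha$.
\end{example}

\section{Concluding remarks}

Under (A1)--(A3) and for $y<1$, some affine invariant test has nontrivial limiting power if and only if one of the numbers $\theta_\g$ is nonzero. If $y=1$, no such test has nontrivial limiting power. These conclusions are local. They do not cover fixed alternatives, or radial perturbations larger than (A2) permits, and they leave untouched the case for consistent tests in fixed dimension. It would be of interest to find the limit experiment when $n\varepsilon^2$ is of order $d$ and the skewness is small. We expect that further graphs enter there.

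\appendix
\section{Proofs and auxiliary results}\label{app}

\noindent{\bf Proof of Lemma \ref{lem:traceless}}\\[1mm]
Consider symmetric tensors of a fixed order over a space of dimension $m$. The orthogonal complement of the traceless ones consists of the symmetrizations ${\rm Sym}({\rm I}\otimes S)$ with $S$ symmetric. Expanding $\|{\rm Sym}({\rm I}\otimes S)\|^2$ gives an average of terms $m\|S\|^2$, $\|S\|^2$ and $\|\tr S\|^2$, so this number is at least $cm\|S\|^2$. Since $\langle T,{\rm Sym}({\rm I}\otimes S)\rangle=\langle\tr T,S\rangle$, a symmetric tensor $T$ is within distance $Cm^{-1/2}\|\tr T\|$ of a traceless one.

Split $\{1,\ldots,n\}$ into blocks $B$ with sizes of order $\sqrt n$, and let $E_B$ consist of the vectors in $E$ that are supported on $B$. For $k\ge3$ put $t_{k,B}=n^{-1/2}\sum_{j\in B}e_j^{\otimes k}$. Projection onto $E_B^{\otimes k}$ changes $t_{k,B}$ by a relative error $O(|B|^{-1/2})$. The trace of the result is $1-|B|^{-1}$ times the projection of $n^{-1/2}\sum_{j\in B}e_j^{\otimes(k-2)}$, and so its norm is at most $\|t_{k,B}\|$. Hence there is a traceless $z_{k,B}\in E_B^{\otimes k}$ with $\|z_{k,B}-t_{k,B}\|=O(n^{-1/4})\|t_{k,B}\|$.

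Every vertex of $\g$ has degree at least three. Up to the order of the slots, $t_\g$ equals $\sum_Bt_{k,B}$ or $\sum_{B,B'}t_{k,B}\otimes t_{k',B'}$. The summands are orthogonal, and those with $B=B'$ have total norm $o(1)$. So $t_\g$ is within $o(1)$ of $\sum_Bz_{k,B}$ or of $\sum_{B\ne B'}z_{k,B}\otimes z_{k',B'}$. Both are traceless, which proves the first assertion.

For $T\in(\R^n)^{\otimes2p}$ let $I(T)=d^{-p/2}\wick{\langle T,(\mathbf X\mathbf X^\top)^{\otimes p}\rangle}$. The coefficient tensor of this Hermite polynomial has norm $\|T\|$, whence $\E_0I(T)^2\le(2p)!\,\|T\|^2$. For traceless $T$, the polynomial $\langle T,(\mathbf X\mathbf X^\top)^{\otimes p}\rangle$ is harmonic. Thus $I(t_\g^\circ)=\aut(\g)^{1/2}\widetilde U_\g$. Also $I(t'_\g)=\aut(\g)^{1/2}U_\g$, where $t_\g'$ is the part of $t_\g$ with distinct indices. Since $\|t_\g-t_\g'\|\le n^{-1/2}$, the second assertion follows.\hfill$\square$

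\bigskip
\noindent{\bf Preliminary estimates}\\[1mm]
In the remaining proofs, $n$ is large, and $C,c>0$ depend only on the constants in (A1), (A2) and on degrees that are held fixed. Note that $\varepsilon^2\le C\sqrt d/n\le Cd^{-1/2}$.

We use the Bakry--\'Emery criterion, see \cite{BGL}. Suppose that a probability measure $\mu\propto e^{-W}$ on $\R^d$, on a sphere or on ${\rm SO}(d)$ has curvature at least $K>0$, that is, ${\rm Ric}+\nabla^2W\ge K$. Then
\begin{itemize}
\item $\Var_\mu f\le K^{-1}\E_\mu\|\nabla f\|^2$ (Poincar\'e inequality);
\item $\E_\mu\exp(f-\E_\mu f)\le\exp(L^2/(2K))$ for $L$-Lipschitz $f$ (concentration);
\item if $\mu'$ has relative Fisher information $I=\E_{\mu'}\|\nabla\log({\rm d}\mu'/{\rm d}\mu)\|^2$, its relative entropy is at most $I/(2K)$, and the Wasserstein distance satisfies $W_2(\mu',\mu)^2\le I/K^2$.
\end{itemize}
With the Hilbert--Schmidt metric, ${\rm SO}(d)$ has Ricci curvature $(d-2)/4$ and diameter $O(\sqrt d)$, see \cite{MeckesBook}.

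The law $P$ of $X$ has curvature at least $1-\varepsilon$. Put $R=\|X\|$ and $z=(R^2-d)/\sqrt{2d}$. Then $R-\sqrt d$ has sub-Gaussian tails, and all moments of $z$ are bounded. Integration by parts gives $\E\nabla v(X)=0$ and $\E X^\top\nabla v(X)=0$. The first identity implies
\begin{equation}\label{grad}
\|\nabla v(x)\|\le\varepsilon(\|x\|+\sqrt d).
\end{equation}
The second one and the Poincar\'e inequality give
\begin{equation}\label{Jbound}
J\le d^{-1}\Var\big(X^\top\nabla v(X)\big)\le C\varepsilon^2 .
\end{equation}

Let $\mathcal K=\E X^{\otimes3}$, with traceless part $\mathcal K^\circ$. For a unit vector $e$ and a symmetric matrix $A$, integration by parts and the Poincar\'e inequality yield
\[
\E[e^\top X\,X^\top AX]=\Cov(e^\top\nabla v(X),X^\top AX)\le C\varepsilon\|A\|.
\]
Thus $\|\mathcal K(e,\cdot,\cdot)\|\le C\varepsilon$. Since $\|\mathcal K-\mathcal K^\circ\|^2=3\widetilde\beta_1/(d+2)$, we obtain
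\begin{equation}\label{third}
\beta_1+\widetilde\beta_1\le C\varepsilon^2d,\qquad\|\mathcal K-\mathcal K^\circ\|\le C\varepsilon,\qquad\|\mathcal K^\circ(e,\cdot,\cdot)\|\le C\varepsilon .
\end{equation}

Finally, define polynomials $\Psi_k,\Xi_k$ and vector fields $\chi_k$ by
\[
\Psi_k(\|x\|^2)=\frac{\wick{\|x\|^{2k}}}{(2^kk!\,d^k)^{1/2}},\qquad
\chi_k(x)=\Xi_k(\|x\|^2)\,x=\frac{\wick{\|x\|^{2k}x}}{(2^kk!\,d^k)^{1/2}} .
\]
Both $\Psi_k$ and $\Xi_k$ are multiples of Laguerre polynomials. As polynomials in $z$, they converge coefficientwise to the $k$th orthonormal Hermite polynomial $h_k$.

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:radial}}\\[1mm]
Put $\zeta=2\sqrt n(\overline g^{1/2}-1)$. The radial derivative of $\log\overline g$ is $\E[X^\top\nabla v(X)\mid R]/R$. By \eqref{grad},
\[
\int\|\nabla\zeta\|^2{\rm d}\gamma=n\,\E\|\nabla\log\overline g(X)\|^2\le4nJ+Cn\varepsilon^2d\;\PP(R<\sqrt d/2)=O(1).
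\]
Let $\zeta_k$ be the coefficients of $\zeta$ in the basis $\Psi_k$, normalized in $L^2(\gamma)$. These are eigenfunctions of $-\Delta+x^\top\nabla$ with eigenvalues $2k$, so that $\sum_kk\zeta_k^2=O(1)$. From $\int\overline g\,{\rm d}\gamma=1$ we get $\zeta_0=-\E_0\zeta^2/(4\sqrt n)$. As $|\zeta_0|\le2\sqrt n$, it follows that $\zeta_0=O(n^{-1/2})$ and $\E_0\zeta^2=O(1)$. In particular, $\overline g\gamma$ and $\gamma$ have total variation distance $o(1)$, and $z\vertk{\rm N}(0,1)$ under the alternatives.

For $k\ge1$,
\[
\sqrt n\,\E\Psi_k=\E_0[\zeta\Psi_k]+\E_0[\zeta^2\Psi_k]/(4\sqrt n).
\]
The last term is $O(n^{-1/4})$. To see this, split at $|\Psi_k|=n^{1/4}$, and above this level use $\zeta^2\le4n(\overline g+1)$ and the boundedness of $\E\Psi_k^4+\E_0\Psi_k^4$. The left-hand side is $0$ for $k=1$ and equals $\E U_{\sR_k}$ for $k\ge2$. So $\E U_{\sR_k}$ is bounded. Under (A3), the sequence $(\zeta_k)$ converges in $\ell^2$ to $(0,0,\theta_{\sR_2},\theta_{\sR_3},\ldots)$. Hence $\omega_1<\infty$, $\E_0\zeta^2\to\omega_1^2$, and $\zeta^2$ is uniformly integrable under $\gamma$. A Taylor expansion of $\log\Lambda_1=2\sum_j\log(1+\zeta(X_j)/(2\sqrt n))$ gives
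\[
\log\Lambda_1=\frac1{\sqrt n}\sum_j(\zeta(X_j)-\zeta_0)+\sqrt n\,\zeta_0-\frac1{4n}\sum_j\zeta(X_j)^2+o_\PP(1)\approx U_{1,m}-\frac{\omega_{1,m}^2}2 ,
\]
as asserted.\hfill$\square$

\bigskip
\noindent{\bf The conditional laws on spheres}\\[1mm]
Let $\sigma$ be the uniform law on the unit sphere, and let $\|\cdot\|_q$ be the norm of $L^q(\sigma)$. Let $\mathcal H_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$. It is the eigenspace of the negative spherical Laplacian for $\lambda_\ell=\ell(\ell+d-2)$, see \cite{DX}. Its dimension $D_\ell$ satisfies $D_\ell\sim d^\ell/\ell!$ for fixed $\ell$, and
\begin{equation}\label{dim}
D_{\ell-1}\le\frac{2\ell}dD_\ell,\qquad D_\ell\ge\binom{\ell+d-2}\ell\ge\max\Big\{\Big(\frac d{2\ell}\Big)^\ell,\Big(1+\frac\ell d\Big)^{d-2}\Big\}.
\end{equation}
If $f\in\mathcal H_\ell$ and $\|f\|_2=1$, then $\|f\|_\infty^2\le D_\ell$. The $j$th order partial derivatives of $f$ lie in $\mathcal H_{\ell-j}$, and $\int\|\nabla^jf\|^2{\rm d}\sigma\le(2\lambda_\ell)^j$. Gaussian hypercontractivity and polar coordinates give $\|f\|_q^2\le(q-1)^\ell$ for $q\ge2$.

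Given $R=r$, the direction $u=X/R$ has the density $g_r(u)=g(ru)/\overline g(ru)$ with respect to $\sigma$. We write $\E_r$ for the corresponding expectation and $g_{r,\ell}$ for the projection of $g_r$ onto $\mathcal H_\ell$. Put
\[
f_*=\frac{\E[R^3g_{R,3}]}{\E R^3},\qquad\text{that is,}\qquad f_*(u)=\frac{d(d+2)(d+4)}{6\,\E R^3}\,\mathcal K^\circ(u,u,u).
\]
Here we used that $\int T(u,u,u)^2{\rm d}\sigma=6\|T\|^2/(d(d+2)(d+4))$ for symmetric traceless $T$. It also follows that $\|f_*\|_2^2\sim\|\mathcal K^\circ\|^2/6$.

\begin{lemma}\label{lem:sphere}
Let $r\le2\sqrt d$, $s=1+|r-\sqrt d|$ and $m_\ell=\|g_{r,\ell}\|_2^2$.
\begin{enumerate}
\item[a)] We have $\|g_{r,1}\|_2\le C\varepsilon s$, $\|g_{r,2}\|_2\le C\varepsilon s^2$ and $\|g_{r,3}-f_*\|_2\le C\varepsilon s^3$. The map $r\mapsto g_{r,1}$ is $C\varepsilon$-Lipschitz.
\item[b)] For $1\le q\le2$, $\int g_r^q\,{\rm d}\sigma\le\exp(C(q-1)\varepsilon^2d)$.
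\item[c)] For each fixed $\ell\notin\{0,1,3\}$, $m_\ell^2/D_\ell\le C_\ell\,s^{C_\ell}\varepsilon^4d^{-2}$.
\item[d)] For all $L\ge0$, $\sum_{\ell>L}\lambda_\ell m_\ell^2/D_\ell\le C\varepsilon^4s^8(2^{-L}+e^{-cd})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{grad}, the spherical gradient $b$ of $\log g_r$ has norm at most $6\varepsilon d$, and the spherical Hessian has spectral norm at most $10\varepsilon d$. So $g_r\sigma$ has curvature at least $d/2$. Its entropy relative to $\sigma$ satisfies $\E_r\log g_r\le C\varepsilon^2d$. Concentration, applied to $(q-1)\log g_r$ under $\E_r$, proves b).

Let $M_\ell$ be the supremum of $\E_rf^2$ over all $f\in\mathcal H_\ell$ with $\|f\|_2=1$, and put $M_\ell=0$ for $\ell<0$. The supremum of $(\E_rf)^2$ over the same set is $m_\ell$. For such $f$,
\begin{equation}\label{deriv}
\E_r\|\nabla^jf\|^2\le(2\lambda_\ell)^jM_{\ell-j}.
\end{equation}
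By the Poincar\'e inequality, $\Var_rf\le C_\ell M_{\ell-1}$, and therefore
\begin{equation}\label{Mrec}
M_\ell\le m_\ell+C_\ell M_{\ell-1}.
\end{equation}

We have $\frac{\rm d}{{\rm d}r}\E_rf=\Cov_r(f,u^\top\nabla v(ru))$. The function $u^\top\nabla v(ru)$ is $5\varepsilon\sqrt d$-Lipschitz on the sphere, so its variance is at most $50\varepsilon^2$. Thus $\|\partial_rg_{r,\ell}\|_2\le C_\ell\,\varepsilon M_{\ell-1}^{1/2}$. For radii $r>2\sqrt d$, the same formula gives the crude bound $C\varepsilon rD_\ell^{1/2}$, which suffices because of the sub-Gaussian tails of $R-\sqrt d$. We now use
\[
g_{r,\ell}-\frac{\E[R^\ell g_{R,\ell}]}{\E R^\ell}=\frac{\E[R^\ell(g_{r,\ell}-g_{R,\ell})]}{\E R^\ell}.
\]
Since $X$ is standardized, $\E[R^\ell g_{R,\ell}]=0$ for $\ell=1,2$. Starting from $M_0=1$ and using \eqref{Mrec}, we obtain in turn $m_1\le C\varepsilon^2s^2$, $M_1\le Cs^2$, $m_2\le C\varepsilon^2s^4$, $M_2\le Cs^4$, and the bound for $g_{r,3}-f_*$. This proves a).

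Next we derive a recursion in steps of three. Put $\overline u=\E_ru$ and $\Sigma=d\,\E_ruu^\top-{\rm I}_d$, so that $d\|\overline u\|^2=m_1$ and $\|\Sigma\|^2\le2m_2$. Integration by parts on the sphere gives
\[
\lambda_\ell\E_rf=\E_r[b^\top\nabla f],\qquad\E_rb=(d-1)\overline u,\qquad\E_r[bu^\top]=\Sigma .
\]
Let $A=\E_r\nabla^2f$ and $w=\nabla f-\E_r\nabla f-A(u-\overline u)$. Two applications of the Poincar\'e inequality show that $\E_r\|w\|^2\le4d^{-2}\E_r\|\nabla^3f\|^2$. Moreover,
\[
\lambda_\ell\E_rf=\E_r[b^\top w]+(d-1)\,\overline u^\top\E_r\nabla f+\big\langle A,\Sigma-(d-1)\overline u\,\overline u^\top\big\rangle .
\]
From \eqref{deriv}, part a), $\|b\|\le6\varepsilon d$ and $\lambda_\ell\ge d-1$, we conclude that
\begin{equation}\label{mrec}
m_\ell\le C\varepsilon^2s^4\,(\lambda_\ell M_{\ell-3}+M_{\ell-2}+M_{\ell-1}),\qquad\ell\ge1,
\end{equation}
where $C$ does not depend on $\ell$. By induction, \eqref{Mrec} and \eqref{mrec} give $M_\ell\le C_\ell s^{C_\ell}d^{\lfloor\ell/3\rfloor}$ and $m_\ell\le C_\ell s^{C_\ell}\varepsilon^2d^{\lfloor\ell/3\rfloor}$. Since $2\lfloor\ell/3\rfloor-\ell\le-2$ for $\ell\notin\{0,1,3\}$, part c) follows.

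For d), we need a bound that is uniform in the degree. Let $j\ge1$ and $q'=2+\varepsilon^2d/j$, and let $q$ be the conjugate exponent. H\"older's inequality, b) and hypercontractivity give $M_j\le\|g_r\|_q(2q')^j\le(Cq')^j$. By \eqref{dim} and $\varepsilon^2d\le C\sqrt d$,
\[
M_j/D_j^{1/2}\le\big(C(\sqrt{j/d}+1/\sqrt j)\big)^j .
\]
Hence there is $\delta>0$ such that $M_j\le C2^{-j}D_j^{1/2}$ for $j\le\delta d$. For $\ell\le\delta d$, \eqref{mrec} and \eqref{dim} now give $m_\ell\le C\varepsilon^2s^4\ell^32^{-\ell}(D_\ell/d)^{1/2}$. So the $\ell$th summand in d) is at most $C\varepsilon^4s^8\ell^74^{-\ell}$. For $\ell>\delta d$ we insert $M_j\le\|g_r\|_\infty\le e^{C\varepsilon d}$ into \eqref{mrec}. As $\varepsilon\to0$, these summands contribute at most
\[
C\varepsilon^4s^8e^{C\varepsilon d}\sum_{\ell>\delta d}\lambda_\ell^3(1+\ell/d)^{-(d-2)}\le C\varepsilon^4s^8e^{-cd}.\qedhere
\]
\end{proof}

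For $r>2\sqrt d$, the spherical gradient of $\log g_r$ has norm at most $2\varepsilon r^2$. Since $g_r$ takes the value $1$ and $\|g_r-1\|_1=2\int(1-g_r)_+{\rm d}\sigma$, we have
\begin{equation}\label{far}
\|g_r\|_\infty\le e^{C\varepsilon r^2},\qquad\|g_r-1\|_1+\int\|\nabla g_r\|\,{\rm d}\sigma\le C\varepsilon r^2,\qquad r>2\sqrt d .
\end{equation}

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:second}}\\[1mm]
We have $g_{r,1}(u)=d\,u^\top\E_ru$ and $\E\chi_k(X)=\E[R\,\Xi_k(R^2)\,\E_Ru]$. Lemma \ref{lem:sphere} a) and \eqref{far} give $\|\E\chi_k(X)\|\le C\varepsilon$. Together with \eqref{third}, this shows that
\begin{equation}\label{EUbound}
|\E U_\g|\le Cn\varepsilon^2/\sqrt d\qquad\text{if }\nu(\g)=2 .
\end{equation}
Now assume (A3). Let $\rho$ be the law of $R$. By Fubini's theorem, $\int\Lambda_2^2\,{\rm d}\PP_1=\E_\Gamma Z^n$, where
\[
Z(\Gamma)=\int\frac{g(x)g(\Gamma x)}{\overline g(x)}\,\gamma({\rm d}x)=\int\langle g_r,g_r\circ\Gamma\rangle\,\rho({\rm d}r)
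\]
and the scalar product is that of $L^2(\sigma)$. Note that $\E_\Gamma Z=1$. It suffices to prove that $n(Z-1)\vertk{\rm N}(0,2\omega_2^2)$ and that $\E_\Gamma Z^{2n}=O(1)$.

\medskip
{\em Step 1: Only the degrees one and three matter.} By Schur's orthogonality relations, matrix coefficients of different degrees are orthogonal, and
\[
\E_\Gamma\big[\langle f_1,f_2\circ\Gamma\rangle\langle f_3,f_4\circ\Gamma\rangle\big]=\langle f_1,f_3\rangle\langle f_2,f_4\rangle/D_\ell,\qquad f_i\in\mathcal H_\ell .
\]
These coefficients are eigenfunctions of the negative Laplacian of ${\rm SO}(d)$ with eigenvalue $\lambda_\ell/2$. Hence $\E_\Gamma\|\nabla\langle g_r,g_r\circ\Gamma\rangle\|^2=\frac12\sum_\ell\lambda_\ell m_\ell^2/D_\ell$. For $r>2\sqrt d$, write $\langle g_r,g_r\circ\Gamma\rangle-1=\langle g_r-1,(g_r-1)\circ\Gamma\rangle$. By \eqref{far}, this function and its gradient have $L^1$-norm at most $C\varepsilon^2r^4$ under Haar measure. Such radii therefore contribute $O(\varepsilon^2e^{-cd})$. Put
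\[
Z_1=\int_{r\le2\sqrt d}\langle g_{r,1},g_{r,1}\circ\Gamma\rangle\,\rho({\rm d}r),\qquad Z_3=\langle f_*,f_*\circ\Gamma\rangle .
\]
By Lemma \ref{lem:sphere} a) and \eqref{third}, $\langle g_{r,3},g_{r,3}\circ\Gamma\rangle-Z_3$ has $L^2$-norm at most $C\varepsilon^2s^6/d$. We use Lemma \ref{lem:sphere} c) for the other degrees $2\le\ell\le L$ and d) for $\ell>L$, integrate over $r$, and let $L\to\infty$ after $n\to\infty$. Together with d) for $L=0$, this yields
\begin{equation}\label{Zapprox}
n\,\E_\Gamma|Z-1-Z_1-Z_3|\to0,\qquad\E_\Gamma\|\nabla Z\|\le C\varepsilon^2 .
\end{equation}

\medskip
{\em Step 2: The limit law.} By \eqref{thetas} and \eqref{third}, $\Var(nZ_3)=n^2\|f_*\|_2^4/D_3\to2\theta_\sS^2$. To treat $Z_1$, consider
\[
K_n(z,z')=nd^{-1/2}\langle g_{r,1},g_{r',1}\rangle\,\mathbf 1\{r,r'\le2\sqrt d\}
\]
as a function of $z=(r^2-d)/\sqrt{2d}$ and $z'=(r'^2-d)/\sqrt{2d}$. By Lemma \ref{lem:sphere} a), these kernels are equicontinuous on compact sets and bounded by $C(1+|z|)(1+|z'|)$. Let $K$ be a locally uniform subsequential limit. For independent copies $R,R'$, the pair $(z,z')$ converges in law, with all moments, to a pair $(\xi,\xi')$ of independent standard normal variables. Along the subsequence, $\Var(nZ_1)=\E K_n(z,z')^2\to\E K(\xi,\xi')^2$, and
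\[
\frac n{\sqrt d}\,\E\chi_k(X)^\top\E\chi_l(X)=\E\Big[K_n(z,z')\frac{RR'}d\,\Xi_k(R^2)\Xi_l(R'^2)\Big]+o(1)\to\E[K(\xi,\xi')h_k(\xi)h_l(\xi')].
\]
The left-hand side vanishes if $k=0$. It tends to $\theta_{\sD_{k,l}}$ if $1\le k<l$, and to $\sqrt2\,\theta_{\sD_{k,k}}$ if $1\le k=l$. Parseval's identity gives $\E K(\xi,\xi')^2=2\sum_{k\le l}\theta_{\sD_{k,l}}^2$. Thus $\omega_2<\infty$, and $A=n(Z_1+Z_3)$ satisfies $\Var A\to2\omega_2^2$.

The unit speed geodesics of ${\rm SO}(d)$ are $\Gamma e^{tB}$ with $B$ antisymmetric and $\|B\|=1$. Along them, the second derivative of $\langle f,f\circ\Gamma\rangle$ is bounded by $\sup_B\|(Bu)^\top\nabla f\|_2^2$. For $f=g_{r,1}$ this is at most $m_1$. For $f=f_*$ it is at most $C\varepsilon^2$, because applying $B$ to one slot of $\mathcal K^\circ$ gives a tensor of norm at most $C\varepsilon$, by \eqref{third}. So the Hessians of $nZ_1$ and $nZ_3$ have spectral norm $O(\sqrt d)$. Their gradients have second moments $O(d)$. Let
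\[
S=\big\langle\nabla A,\nabla(2nZ_1/\lambda_1+2nZ_3/\lambda_3)\big\rangle .
\]
Then $\E_\Gamma S=\Var A$, and the Poincar\'e inequality gives $\Var S=O(1/d)$. Integration by parts shows that
\[
\E_\Gamma[Ae^{{\rm i}tA}]={\rm i}t\,\E_\Gamma[Se^{{\rm i}tA}]=2{\rm i}t\omega_2^2\,\E_\Gamma e^{{\rm i}tA}+o(1),
\]
locally uniformly in $t$. Solving this differential equation for the characteristic function and using \eqref{Zapprox}, we obtain $n(Z-1)\vertk{\rm N}(0,2\omega_2^2)$.

\medskip
{\em Step 3: The Hessian of $F=\log Z$.} Let $\mu=\mu_\Gamma$ have the density $g(x)g(\Gamma x)/(Z\overline g(x))$ with respect to $\gamma$. The function $\log\overline g(x)+\varepsilon\|x\|^2/2$ is convex, being the logarithm of a mixture of log-convex functions. So $\mu$ has curvature at least $1-3\varepsilon\ge1/2$. Define
\[
\eta(\Gamma)=\big(\varepsilon\,\E_\mu x,\ \E_\mu\nabla v(x),\ \E_\mu(\nabla v)(\Gamma x)\big)\in\R^{3d}.
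\]
For $B$ as above, let $q_1(x)=(Bx)^\top\nabla v(x)$ and $q_2(x)=(\Gamma Bx)^\top(\nabla v)(\Gamma x)$. Under $\mu$, the covariance matrices of $\varepsilon x$, $\nabla v(x)$ and $(\nabla v)(\Gamma x)$ are at most $2\varepsilon^2{\rm I}_d$. Since $\nabla q_1=B^\top\nabla v+\nabla^2v\,Bx$, and similarly for $q_2$, the Poincar\'e inequality gives $\Var_\mu q_i\le C(\varepsilon+\|\eta\|)^2$.

By rotation invariance, $Z(\Gamma e^{(s+t)B})=\int g(e^{-sB}x)g(\Gamma e^{tB}x)/\overline g(x)\,\gamma({\rm d}x)$. Hence the second derivative of $F$ in the direction $B$ equals $-\Cov_\mu(q_1,q_2)$. The derivative of $\E_\mu f$ in that direction is $\Cov_\mu(f,q_2)$, which bounds the derivative of the first two blocks of $\eta$. Since $\mu_{\Gamma^{-1}}$ is the image of $\mu_\Gamma$ under $\Gamma$, the third block is the second block evaluated at $\Gamma^{-1}$, and $\|\eta(\Gamma^{-1})\|=\|\eta(\Gamma)\|$. Inversion is an isometry, so altogether
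\begin{equation}\label{hess}
\|\nabla^2F\|_{\rm sp}\le C(\varepsilon+\|\eta\|)^2,\qquad\|\nabla\eta\|_{\rm sp}\le C_0\,\varepsilon(\varepsilon+\|\eta\|).
\end{equation}

By \eqref{grad}, the Fisher information of $\mu$ relative to $P$ is at most $C\varepsilon^2(d+W_2(\mu,P)^2)$. Hence $W_2(\mu,P)\le C\varepsilon\sqrt d$, and $\|\eta\|\le C\varepsilon^2\sqrt d\le C$ for all $\Gamma$. Since $F$ has a critical point, \eqref{hess} shows that $F$ is $C\sqrt d$-Lipschitz. Concentration and $\E_\Gamma F\le0$ give $\E_\Gamma Z^2\le C$.

Since $\E X=\E\nabla v(X)=0$, we have $\E_\Gamma[Z\eta]=0$, that is, $\E_\Gamma\eta=-\E_\Gamma[Z(\eta-\E_\Gamma\eta)]$. The Cauchy--Schwarz inequality and the Poincar\'e inequality for the $3d$ coordinates of $\eta$ now yield
\[
\E_\Gamma\|\eta\|^2\le C\,\E_\Gamma\|\eta-\E_\Gamma\eta\|^2\le C\,\E_\Gamma\|\nabla\eta\|_{\rm sp}^2\le C\varepsilon^2\big(\varepsilon^2+\E_\Gamma\|\eta\|^2\big).
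\]
Therefore $\E_\Gamma\|\eta\|^2\le C\varepsilon^4$.

\medskip
{\em Step 4: Uniform integrability.} By Steps 1--3, there is a constant $C_1$ such that the set
\[
\Omega=\{|F|\le C_1/n,\ \|\nabla F\|\le C_1\varepsilon^2,\ \|\eta\|\le\varepsilon\}
\]
has Haar measure at least $1/2$. By concentration, the geodesic distance $t$ of $\Gamma$ from $\Omega$ satisfies $\PP(t>x)\le Ce^{-cdx^2}$. Put $t_0=(\log d)/(8C_0\varepsilon)$.

If $t\le t_0$, then \eqref{hess} and Gronwall's lemma give $\varepsilon+\|\eta\|\le2\varepsilon d^{1/8}$ along a shortest geodesic from $\Omega$ to $\Gamma$. By Taylor's formula,
\[
nF(\Gamma)\le C\big(1+\sqrt d\,t+d^{3/4}t^2\big).
\]
It follows that $\E_\Gamma[Z^{2n}\mathbf 1\{t\le t_0\}]=O(1)$.

For every $\Gamma$, Lemma \ref{lem:sphere} b) and \eqref{far} give $Z\le\int\|g_r\|_2^2\,\rho({\rm d}r)\le2e^{C\varepsilon^2d}$. So $Z^{2n}\le\exp(Cn\sqrt d)$. On the other hand, $d/\varepsilon^2\ge cn\sqrt d$ implies $\PP(t>t_0)\le C\exp(-cn\sqrt d\log^2d)$. The event $\{t>t_0\}$ thus contributes $o(1)$, and $\E_\Gamma Z^{2n}=O(1)$.\hfill$\square$

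\bigskip
\noindent{\bf Proof of Proposition \ref{prop:shift}}\\[1mm]
We may assume $\omega_{2,m}>0$. By (A3), $\E U_{2,m}\to\omega_{2,m}^2$. We can write
\[
U_{2,m}=\frac1n\sum_{i<j}K(X_i,X_j),\qquad K(x,x')=\langle f(x),\mathsf Af(x')\rangle,\qquad f=(\chi_1,\ldots,\chi_m,\wick{x^{\otimes3}}).
\]
The symmetric matrix $\mathsf A$ consists of a block of spectral norm $O(d^{-1/2})$ acting on the $\chi_k$, and a block of spectral norm $O(d^{-3/2})$ acting on $\wick{x^{\otimes3}}$. The covariance matrix of $f(X)$ has bounded spectral norm. For $\chi_k$ this follows from the moment bounds for $z$ and for linear functionals of $X$. For $\wick{x^{\otimes3}}$ it follows from two applications of the Poincar\'e inequality. The linear part of the Hoeffding decomposition of $U_{2,m}$ therefore has variance at most $Cn\|\mathsf A\,\E f(X)\|^2\le Cn\varepsilon^2/d\to0$.

Since
\[
\langle\wick{x^{\otimes3}},\wick{x'^{\otimes3}}\rangle=(x^\top x')^3-3(\|x\|^2+\|x'\|^2-d-2)\,x^\top x',
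\]
the kernel $K$ is a polynomial with bounded coefficients in $z$, $z'$ and $x^\top x'/\sqrt d$. Hence its moments are bounded. We have $\E_\Gamma Z^2\le(\E_\Gamma Z^n)^{2/n}\to1$. So the law of a randomly rotated pair $(X_1,X_2)$ is within total variation $o(1)$ of $(\overline g\gamma)^{\otimes2}$, and hence of $\gamma^{\otimes2}$. This gives $\E K^2=\E_0K^2+o(1)\to2\omega_{2,m}^2$.

The degenerate part $\widetilde K$ of $K$ thus satisfies $\E\widetilde K^2\to2\omega_{2,m}^2$ and $\E\widetilde K^4=O(1)$. Its integral operator on $L^2(P)$ has norm $O(d^{-1/2})$, so the square of this operator tends to zero in Hilbert--Schmidt norm. Under these conditions, Theorem 1 of \cite{Hall} gives $n^{-1}\sum_{i<j}\widetilde K(X_i,X_j)\vertk{\rm N}(0,\omega_{2,m}^2)$.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:ic}}\\[1mm]
Here $v(x)=\sum_iv_i(x_i)$ with $|v_i'(x)|\le\varepsilon(1+|x|)$. Put $S=\|X\|^2$. Let $f$ be a polynomial or a smooth function with compact support, and write $\|f\|_S^2=\E f(S)^2$. We claim that
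\begin{equation}\label{score}
|\E f'(S)|\le Cd^{-1/2}\|f\|_S,
\end{equation}
and that
\begin{equation}\label{onecoord}
\E[q(\xi_i)f(S)]=\E[q(\xi_i)\xi_i^2]\;\E f'(S)+O(\varepsilon/d)\,\|f\|_S
\end{equation}
whenever $\E q(\xi_i)=0$ and $|q(x)|\le C\varepsilon(1+|x|)^3$.

For a set $I$ of at least $d/3$ indices, let $S_I=\sum_{j\in I}\xi_j^2$ and
\[
\zeta_I=\frac{S_I-|I|+2-\sum_{j\in I}\xi_jv_j'(\xi_j)}{2S_I}.
\]
Integration by parts gives $\E f'(S_I+x)=\E[\zeta_If(S_I+x)]$. The numerator of $\zeta_I$ has fourth moment $O(d^2)$. Also $\E S_I^{-4}=O(d^{-4})$, as one sees by forming groups of nine coordinates and using convexity and the boundedness of the densities. So $\E\zeta_I^2=O(1/d)$, which proves \eqref{score}.

Let $p_i$ be the density of $\xi_i$. For centred $q$, put $\mathcal Tq(x)=2x\,p_i(x)^{-1}\int_x^\infty qp_i$. Then
\[
\E[q(\xi_i)f(S)]=\E[\mathcal Tq(\xi_i)f'(S)],\qquad\E\mathcal Tq(\xi_i)=\E[q(\xi_i)\xi_i^2].
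\]
We have $p_i(x+t)\le p_i(x)e^{t-t^2/4}$ for $x,t\ge0$, and likewise on the negative axis. Hence $\mathcal T$ raises a polynomial growth bound by at most one degree. The remainder in \eqref{onecoord} equals $\E[\widetilde q(\xi_i)f''(S)]$, where $\widetilde q=\mathcal T(\mathcal Tq-\E\mathcal Tq(\xi_i))$ satisfies $\E\widetilde q(\xi_i)^2\le C\varepsilon^2$. Split the indices other than $i$ into two halves $I,I'$. The remainder becomes $\E[\widetilde q(\xi_i)\zeta_I\zeta_{I'}f(S)]$. The first three factors are independent, so the Cauchy--Schwarz inequality proves \eqref{onecoord}.

Take $q(x)=xv_i'(x)$, for which $\E[q(\xi_i)\xi_i^2]=\E\xi_i^4-3$. Summation over $i$ gives
\[
\E[X^\top\nabla v(X)f(S)]=d\,\overline\kappa_4\,\E f'(S)+O(\varepsilon)\|f\|_S .
\]
By \eqref{score} and duality, $J\le C(\overline\kappa_4^{\,2}+\varepsilon^2/d)$, which proves (A2). The eigenfunction property of $\Psi_k$ yields
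\[
k\,\E\Psi_k(S)=\E[X^\top\nabla v(X)\Psi_k'(S)]=d\,\overline\kappa_4\,\E\Psi_k''(S)+O(\varepsilon/\sqrt d).
\]
For $k\ge3$, the number $2d\,\E\Psi_k''(S)$ tends to the Gaussian mean of $h_k''$, which is zero. Since $n\varepsilon^2/d\to0$, we get $\theta_{\sR_k}=0$.

Next take $q(x)=x\tanh((v_i(x)-v_i(-x))/2)$, so that $q(\xi_i)=\E[\xi_i\mid\xi_i^2]$. By \eqref{onecoord},
\[
\E[\xi_i\,\Xi_k(S)]=\kappa_{3,i}\,\E\,\Xi_k'(S)+O(\varepsilon/d).
\]
Here $\kappa_{3,i}=O(\varepsilon)$, and $\sqrt d\,\E\,\Xi_k'(S)\to0$ for $k\ge2$. Hence $\|\E\chi_k(X)\|=o(\varepsilon)$ for $k\ge2$, and $\theta_{\sD_{k,l}}=0$ unless $k=l=1$.

Finally, $\beta_2-d(d+2)=d\,\overline\kappa_4$ and $\beta_1=\widetilde\beta_1=\sum_i\kappa_{3,i}^2$. By \eqref{thetas}, $\theta_{\sR_2}=\kappa/\sqrt8$, $\theta_\sS=\beta/\sqrt{12}$ and $\theta_{\sD_{1,1}}=\beta/\sqrt8$. Theorem \ref{thm:main} and Proposition \ref{prop:classical} complete the proof.\hfill$\square$

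\end{document}
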